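# A SHORT PROOF OF THE ERROR REGRET EXPANSION FOR GAUSSIAN FIELDS WITH KNOWN FACTORIZED COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-class classification is considered for a Gaussian random field with unknown class means and known factorized covariance. The two training samples and the observation to be classified are mutually independent. A short proof is given of the first-order expansion of the expected error regret stated by Šaltytė and Dučinskas, with one necessary correction: the printed factor 1/4 must be 1/2. The coefficient comes from two second derivatives of functions of one variable, and the remainder is of second order. An exactly solvable example confirms the correction.

## 1. INTRODUCTION

Observations made at nearby locations partly repeat one another, so the size of a spatial sample is a poor measure of the information in it. A better measure is available when the field has a *factorized covariance*,

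$$\operatorname{cov}(X_r,X_s)=\rho(r-s)\,\Sigma,\qquad r,s\in D\subset \mathbb R^2,$$

where $\rho$ is a spatial correlation function and $\Sigma$ is the covariance matrix of the features. If $C$ is the correlation matrix of the sampled locations, then the number $\mathbf 1'C^{-1}\mathbf 1$ serves as an *effective sample size* for estimating a constant mean.

Šaltytė and Dučinskas [1, Theorem 3.1] expanded the expected error regret of the plug-in classifier in the reciprocals of two such numbers, one for each class. In their model the field is Gaussian, the covariance and the priors are known, and the two training samples and the new observation are mutually independent. This note gives a short, self-contained proof in the same model, for every feature dimension, all positive priors and all nonsingular spatial correlation matrices.

The formula printed in [1] is false as it stands, because its leading term is too small by a factor of 2. We prove it with the correct constant. We also improve the remainder from $o(c^{-1})$ to $O(c^{-2})$, where $c$ is the smaller effective sample size. Section 4 refutes the printed constant by a calculation that does not depend on our proof.

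## 2. CLASSIFICATION PROBLEM

An object belongs to class $\Omega_1$ or $\Omega_2$, with known probabilities $\pi_1,\pi_2>0$. In class $\Omega_l$ its feature vector $X$ has distribution $N_p(\mu_l,\Sigma)$, where $\mu_1\ne\mu_2$ and $\Sigma$ is positive definite. Put $\gamma=\ln(\pi_1/\pi_2)$.

For $m_1,m_2\in\mathbb R^p$, consider the rule that chooses $\Omega_1$ exactly when

$$\Big(x-\frac{m_1+m_2}{2}\Big)'\Sigma^{-1}(m_1-m_2)+\gamma\ge 0. \tag{2.1}$$

This rule maximizes over $l$ the product of $\pi_l$ and the $N_p(m_l,\Sigma)$ density at $x$. Let $R(m_1,m_2)$ be its probability of misclassification under the true means.

The choice $m_l=\mu_l$ gives the Bayes rule, so the minimum of $R$ is the *Bayes error rate* $P_B=R(\mu_1,\mu_2)$. Substituting estimators $\hat\mu_1,\hat\mu_2$, computed from training data independent of $X$, gives the *plug-in rule*. Its *actual error rate* is $P_A=R(\hat\mu_1,\hat\mu_2)$. This is the rule defined in [1, Section 2]; the later display (3.4) of that paper omits $\Sigma^{-1}$ and $\gamma$.

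**Definition 2.1.** The *expected error regret* is $EER=E(P_A)-P_B$, the expectation being taken over the training data.

Our purpose is to expand $EER$ with as little calculation as possible. For independent training data, expansions of error rates were obtained by Okamoto [2] and McLachlan [3], and expansions of the regret for regular families of densities by Dučinskas [4]. The proof in [1] averages a Taylor expansion of $P_A$ in both means. It does not compute the matrices of second derivatives or estimate the remainder.

The shortest complete route that we know goes through the work of Efron [5]. Written out for the present problem, it has three stages, after which the passage to expectations must be justified:

1. Expand the error of a general linear rule jointly in the shift and the tilt of its boundary.
2. Convert the result into a quadratic form in the $p+1$ coefficients of the rule (see also [6, formula (37)]).
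3. Find the asymptotic covariance matrix of those coefficients. The intercept is quadratic in the estimated means and is correlated with the slope.

This route also gives the factor 1/2, so we claim no novelty for the value of the leading term.

We borrow the averaging of a Taylor polynomial from [1, 3], and the distinction between shifting and tilting the boundary from [5]. The simplification comes from averaging before any derivative is computed. One estimated mean can then be held at its true value and used as the origin, while the other moves along a ray or a circle. Stage 1 shrinks to two derivatives in one variable, and stages 2 and 3 are replaced by differentiating $r/2-\gamma/r$. No mixed derivative or covariance of discriminant coefficients is computed, and no result of the cited papers is used.

## 3. MAIN RESULTS

For $l=1,2$, let $T_l=(X_{l1},\dots,X_{lN_l})$ be the observations of the field at $N_l$ locations of class $\Omega_l$. They are jointly Gaussian, with

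$$E X_{lj}=\mu_l,\qquad \operatorname{cov}(X_{li},X_{lj})=(C_l)_{ij}\,\Sigma .$$

The matrix $\Sigma$ and the spatial correlation matrices $C_l$ are known and positive definite. The samples $T_1,T_2$ and the object to be classified are mutually independent. Put

$$w_l=C_l^{-1}\mathbf 1,\qquad c_l=\mathbf 1'C_l^{-1}\mathbf 1>0,\qquad c=\min(c_1,c_2).$$

The number $c_l$ is written $c_l^{\cdot\cdot}$ in [1]. The following standard lemma contains Lemma 3.1 of that paper.

**Lemma 3.1.** *The maximum likelihood estimators of the means are $\hat\mu_l=c_l^{-1}\sum_j w_{lj}X_{lj}$. They are independent, and $\hat\mu_l\sim N_p(\mu_l,\Sigma/c_l)$.*

*Proof.* The log-likelihood is a strictly concave quadratic in $\mu_l$. Its gradient $\Sigma^{-1}\big(\sum_j w_{lj}X_{lj}-c_l\mu_l\big)$ vanishes at $\hat\mu_l$. This estimator is linear in $T_l$, hence Gaussian, with mean $\mu_l$ and covariance $c_l^{-2}(w_l'C_lw_l)\Sigma=\Sigma/c_l$. Independence is inherited from $T_1,T_2$. ∎

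Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put

$$\Delta=\sqrt{(\mu_1-\mu_2)'\Sigma^{-1}(\mu_1-\mu_2)},\qquad z_l=-\frac{\gamma}{\Delta}+(-1)^l\frac{\Delta}{2}.$$

Then $z_2-z_1=\Delta$ and $z_1^2-z_2^2=2\gamma$. The second identity gives

$$\pi_1\varphi(z_1)=\pi_2\varphi(z_2)=:\kappa. \tag{3.1}$$

**Theorem 3.1.** *Under the assumptions of this section, the plug-in rule based on the maximum likelihood estimators satisfies*

$$EER=\sum_{l=1}^{2}\frac{\pi_l\,\varphi(z_l)}{2c_l}\cdot\frac{z_l^2+p-1}{\Delta}+O(c^{-2}). \tag{3.2}$$

*The constant in the remainder depends only on $p$, $\Delta$ and $\pi_1$.*

*Proof.* An invertible affine change of the features preserves the rule and its error. We may therefore take $\Sigma=I$, $\mu_2=0$ and $\mu_1=\Delta e_1$, where $e_1,\dots,e_p$ is the standard basis. The function $R$ is now determined by $p$, $\Delta$ and $\pi_1$.

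For $m_1\neq m_2$, write $m_1-m_2=ru$ with $r>0$ and $|u|=1$, and put $s(r)=r/2-\gamma/r$. Inequality (2.1) becomes $u'x\ge u'm_2+s(r)$. Since $u'X\sim N(u'\mu_l,1)$ in class $\Omega_l$,

$$R(m_1,m_2)=\pi_1\Phi\big(s(r)+u'm_2-\Delta u_1\big)+\pi_2\Phi\big(-s(r)-u'm_2\big). \tag{3.3}$$

In particular, $R$ is smooth near $\mu=(\mu_1,\mu_2)$.

*Averaging.* Let $Q$ be the cubic Taylor polynomial of $R$ at $\mu$. There is a constant $K$ such that

$$|R(\mu+h)-Q(h)|\le K|h|^4\qquad\text{for all }h\in\mathbb R^{2p}.$$

In a small ball about $0$ this is Taylor's theorem. Outside that ball it holds because $0\le R\le1$ and $Q$ has degree at most three.

Take $h=\hat\mu-\mu$. By Lemma 3.1, its coordinates are independent centred normal variables with variances $1/c_1$ or $1/c_2$. Thus $E|h|^4=O(c^{-2})$, and every nonconstant monomial of $Q$ other than the square of a coordinate has mean zero. Consequently

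$$EER=\frac{L_1}{2c_1}+\frac{L_2}{2c_2}+O(c^{-2}),\qquad L_l=\sum_{j=1}^p\frac{\partial^2R}{\partial m_{lj}^2}(\mu). \tag{3.4}$$

To find $L_1$, fix $m_2=0$. The gradient of $R$ vanishes at its minimum $\mu$. By the chain rule, the $j$th term of $L_1$ is therefore the second derivative of $R$ at $t=0$ along any smooth curve $m_1(t)$ that leaves $\mu_1$ with velocity $e_j$. Note that $s(\Delta)=z_2$ and $s'(\Delta)=-z_1/\Delta$.

*The ray* ($j=1$). Take $r=\Delta+t$ and $u=e_1$. Then (3.3) equals $g(s(\Delta+t))$, where

$$g(y)=\pi_1\Phi(y-\Delta)+\pi_2\Phi(-y).$$

By (3.1), $g'(z_2)=0$ and $g''(z_2)=\kappa(z_2-z_1)=\kappa\Delta$. The second derivative at $t=0$ is thus $\kappa\Delta\,s'(\Delta)^2=\kappa z_1^2/\Delta$.

*The circle* ($j\ge2$). Take $r=\Delta$ and $u=e_1\cos(t/\Delta)+e_j\sin(t/\Delta)$. The second term of (3.3) is constant, and the first is

$$\pi_1\Phi\big(z_2-\Delta\cos(t/\Delta)\big)=\pi_1\Phi\Big(z_1+\frac{t^2}{2\Delta}+O(t^4)\Big).$$

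The second derivative at $t=0$ is $\kappa/\Delta$.

Summing over $j$ gives $L_1=\kappa(z_1^2+p-1)/\Delta$. Interchanging the classes replaces $\gamma$ by $-\gamma$, and hence $z_1$ by $-z_2$, so $L_2=\kappa(z_2^2+p-1)/\Delta$. Substitution in (3.4) proves (3.2). ∎

**Corollary 3.1.** *If the observations within $T_l$ are independent, then (3.2) holds with $c_l=N_l$.*

Indeed, $C_l=I$ in that case.

The sampling locations enter the proof only through $c_1$ and $c_2$. Hence the expansion holds along every sequence of designs with $c\to\infty$. The regularity conditions of Mardia and Marshall [7], which are assumed in [1], are not needed.

## 4. EXAMPLE

The constant can be checked in a case where $E(P_A)$ has a closed form. Let $p=1$, $\Sigma=1$, $\pi_1=\pi_2=1/2$, $\mu_1=-\mu_2=\Delta/2$ and $c_1=c_2=c$. For instance, one may take $c$ independent observations from each class. Here (2.1) also agrees with display (3.4) of [1].

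The variables

$$M=\tfrac12(\hat\mu_1+\hat\mu_2)\sim N\Big(0,\frac1{2c}\Big),\qquad V=\hat\mu_1-\hat\mu_2\sim N\Big(\Delta,\frac2c\Big)$$

are jointly Gaussian and uncorrelated, hence independent. Up to a null event, an observation $X$ from $\Omega_1$ is misclassified when exactly one of the independent variables $X-M$ and $V$ is negative. They are negative with respective probabilities

$$a=\Phi\Big(-\frac{\Delta}{2\sqrt{1+1/(2c)}}\Big),\qquad b=\Phi\big(-\Delta\sqrt{c/2}\big).$$

By symmetry between the classes, $E(P_A)=a+b-2ab$, while $P_B=\Phi(-\Delta/2)$. As $c\to\infty$, the probability $b$ is exponentially small, and the argument of $\Phi$ in $a$ is $-\Delta/2+\Delta/(8c)+O(c^{-2})$. Therefore

$$EER=\frac{\Delta\,\varphi(\Delta/2)}{8c}+O(c^{-2}).$$

This agrees with (3.2). Formula (3.7) of [1] has $4c_l$ in place of $2c_l$ and gives $\Delta\varphi(\Delta/2)/(16c)+o(c^{-1})$, so it cannot hold.

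The leading term called $AEER$ in [1] must accordingly be doubled. Ratios of such terms are unchanged, so the correction does not affect the comparisons of correlation models and sampling schemes made there.
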